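# Pivotal Percentile Limits with Guaranteed Finite-Sample Coverage for System Reliability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** System reliability assessment (SRA) asks for a lower confidence limit for the reliability of a system from small component samples. When Weibull or log-normal components have unknown shapes, the efficient methods in use are justified only asymptotically, and their limits can "bend back" as the mission time grows. We construct a percentile limit, using one layer of resampling, whose coverage is at least nominal for every coherent system, every parameter value and every sample size from two upward. It allows unequal sample sizes and Type II censoring of Weibull and exponential data, and it never bends back. For series systems it is the ordinary fiducial limit, which is therefore conservative. We show that the ordinary limit undercovers for every other structure of separately tested components. For those structures the new limit uses a reference curve, whose choice affects precision but not validity. For complete samples, a pilot of vanishing relative size makes the limit asymptotically efficient. The proofs rest on two inequalities. The confidence distributions of a Weibull or log-normal cumulative hazard are ordered in dispersion. The cumulative hazard of a system whose minimal cut sets have at most $k$ elements is concave in the $k$-th powers of the component hazards. Finally, we prove that, unless the system is parallel, no function of the estimated component reliabilities can both avoid bend-back and have uniformly accurate coverage.

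*Keywords:* System reliability assessment; Finite-sample coverage; Fiducial inference; Log-location-scale family; Bend back.

## 1 Introduction

This paper concerns lower confidence limits (LCLs) for the reliability of a system whose components have been tested separately. The problem goes back to Buehler (1957). It matters most when tests are expensive and the required reliability is high, and these are the conditions under which large-sample arguments are least convincing.

Methods with guaranteed coverage are scarce. Exact constructions exist for exponential series systems (Lentner and Buehler, 1963; Lieberman and Ross, 1971). Buehler's construction applies in principle to any model, but it requires global optimization over all component parameters (Du et al., 2020). Li (2026) recently gave a certified version of that optimization and implemented it for binomial problems with one or two components. Bonferroni combinations of component limits are simple, but they remain too wide as the samples grow. One can also assemble $n$ virtual systems from the test units and use a finite-sample bound for a bounded mean, for which efficient methods are now available (Martinez-Taboada and Ramdas, 2026). A nonrandomized distribution-free bound at level $1-\alpha$, however, cannot exceed $\alpha^{1/n}$. This is $0.79$ when $n=10$ and $\alpha=0.1$.

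Practice therefore relies on approximations, such as the delta method (Hong and Meeker, 2014) and Cornish–Fisher corrections (Winterbottom, 1980; Li et al., 2020). These limits may leave $[0,1]$. They may also increase with the mission time, a defect known as bend-back (Hong et al., 2008). Gong, He and Li (2025) proposed the double bootstrap percentile method with transformed resamples (DBPT). It stays in $[0,1]$, has coverage error $O(n^{-1})$ at each fixed parameter value, and rarely bends back in their simulations. It has no finite-sample guarantee, and they left the complete removal of bend-back open.

Another approach draws each component reliability from its exact confidence distribution and passes the draws through the structure function. This is the fiducial, or generalized pivotal, method (Weerahandi, 1993), and its general justification is again asymptotic (Hannig et al., 2006). The closest earlier work is that of Pavlov. He showed that quasi-convexity of the target can turn component confidence statements into guaranteed system statements (Pavlov, 1980). He also showed that it validates the fiducial method for exponential and binomial components (see Gnedenko et al., 1999). We take the use of quasi-convexity from that work. Those models have one parameter per component. With an unknown shape in every component the problem is of Behrens–Fisher type, and we know of no earlier coverage guarantee for the fiducial limit, even for two Weibull components in series.

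Our contributions are as follows. First, we prove that the fiducial limit is conservative for every series system of Weibull, log-normal and exponential components, at every sample size and with finitely many resamples. Redundancy by identical units is also covered. Second, we show that this guarantee fails for every other coherent structure of separately tested components. Third, we prove a concavity theorem for coherent systems and use it to repair the method for all structures. The resulting *envelope percentile* limit has guaranteed coverage, never bends back, and is asymptotically efficient when a small pilot sample is used (Theorem 5). Finally, we show that some conservatism is unavoidable in a class of methods that includes DBPT.

Section 2 describes the models and the resampling scheme. Section 3 gives the method and its theory. Section 4 treats standard structures and the cost of avoiding bend-back. Section 5 concludes, and all proofs are in the Appendix.

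## 2 System Reliability Assessment

### 2.1 Structures and lifetime models

Consider a coherent system of $s$ independent components with reliabilities $r_i(t)$ at mission time $t>0$. Its reliability is $R(t)=\psi(r_1(t),\dots,r_s(t))$, where $\psi$ is the known reliability polynomial. A *cut set* is a set of components whose joint failure stops the system. A *path set* is a set whose joint survival keeps it working.

We work with the cumulative hazards $H_i(t)=-\log r_i(t)$. Put $\mathbf H=(H_1,\dots,H_s)$ and
$$
G(\mathbf y)=-\log\psi(e^{-y_1},\dots,e^{-y_s}),\qquad \mathbf y\in(0,\infty)^s ,
$$
so that $R(t)=\exp\{-G(\mathbf H(t))\}$. The function $G$ is smooth and has positive partial derivatives. For a series system, $G(\mathbf y)=\sum_i y_i$.

Each lifetime follows a log-location-scale model,
$$
H_i(t)=\Lambda_i(\xi_i),\qquad \xi_i=(\log t-\mu_i)/\sigma_i,\qquad \Lambda_i=-\log(1-F_i).
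$$
For component $i$, we test $n_i$ units until the $m_i$-th failure, where $m_i\le n_i$ is fixed in advance. Different components have independent samples. The following three models may be mixed freely.

- **Weibull:** $F_i(z)=1-\exp(-e^z)$, both parameters are unknown, and $m_i\ge2$.
- **Log-normal:** $F_i$ is standard normal, both parameters are unknown, and $m_i=n_i\ge2$.
- **Exponential:** the Weibull model with $\sigma_i=1$ known, and $m_i\ge1$.

An LCL $R_L(t)$ is *valid* if $\mathrm P\{R(t)\ge R_L(t)\}\ge1-\alpha$ for every $t$ and all parameter values. It is *free of bend-back* if it is nonincreasing in $t$ for every data set.

### 2.2 Pivotal resampling

Consider one Weibull or log-normal component and drop the index $i$. Let $t_1<\dots<t_m$ be the failure times, and put $t_j=t_m$ for $m<j\le n$. Let $\hat\mu$ and $\hat\sigma$ be the sample mean and standard deviation of $\log t_1,\dots,\log t_m$, and define
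$$
a_j=\frac{\log t_j-\hat\mu}{\hat\sigma},\qquad x(t)=\frac{\log t-\hat\mu}{\hat\sigma},\qquad A=\frac{\hat\mu-\mu}{\sigma},\qquad M=\frac{\hat\sigma}{\sigma}.
$$
Then $\xi=A+Mx(t)$. The *configuration* $(a_1,\dots,a_m)$ is ancillary. Given the configuration, $(A,M)$ has density
$$
p(A,M)\propto M^{m-2}\prod_{j=1}^m F'(A+Ma_j)\,\{1-F(A+Ma_m)\}^{n-m},\qquad M>0. \tag{1}
$$
This is the classical conditional distribution of the pivots (Lawless, 1978).

A *resampled hazard curve* is
$$
H^*(t)=\Lambda\{A^*+M^*x(t)\}, \tag{2}
$$
where $(A^*,M^*)$ is drawn from (1). Each such curve increases in $t$. Like DBPT, the scheme transforms the fitted standardized time by a random affine map and needs no refitting.

**Remark.** The draws are elementary. Let $\Gamma$ be an independent Gamma$(m,1)$ variable.

- For a **Weibull** component, draw $\beta^*$ from the log-concave density proportional to $\beta^{m-2}(\prod_{j\le m}t_j)^\beta(\sum_{j\le n}t_j^\beta)^{-m}$. Then set $H^*(t)=\Gamma t^{\beta^*}/\sum_{j\le n}t_j^{\beta^*}$.
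- For a **log-normal** component, draw $A^*\sim N(0,1/n)$ and $(n-1)M^{*2}\sim\chi^2_{n-1}$ independently.
- For an **exponential** component, we define $H^*(t)=\Gamma t/\sum_{j\le n}t_j$. No configuration is needed.

Draw $B$ independent curves for each component, giving vectors $\mathbf H_1^*(t),\dots,\mathbf H_B^*(t)$. Throughout, $0<\alpha<1$ and $J=\lfloor\alpha(B+1)\rfloor\ge1$. For a function $\mathcal G:(0,\infty)^s\to[0,\infty]$, define
$$
R_{\mathcal G}(t)=\text{the $J$-th smallest of }\exp\{-\mathcal G(\mathbf H_b^*(t))\},\quad b=1,\dots,B. \tag{3}
$$
The choice $\mathcal G=G$ gives the ordinary fiducial limit $R_G$.

## 3 Percentile Limits with Guaranteed Coverage

Section 3.1 establishes a property of a single component. Section 3.2 turns it into a coverage guarantee for quasi-convex targets. Section 3.3 gives the concavity theorem, and Section 3.4 combines these results to treat all coherent systems.

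### 3.1 Dispersion of the resampled hazards

For a fixed configuration, let $q(u,x)$ be the $u$-quantile of $\Lambda(A^*+M^*x)$. Larger values of $x$ correspond to less favorable data.

**Theorem 1.** *For a Weibull or log-normal component, every configuration, and $0<u<u'<1$, the difference $q(u',x)-q(u,x)$ is nondecreasing in $x$.*

Thus the confidence distribution of the cumulative hazard spreads out as the data get worse, in the sense of the dispersive order (Shaked and Shanthikumar, 2007). The next lemma uses this to separate the sampling error from the resampling error.

**Lemma 1.** *Fix a component from any of the three models, its true parameters and $t$, and condition on its configuration. There are a continuous, strictly increasing function $\eta$ on $(0,1)$ and independent uniform variables $U_0,\dots,U_B$ such that*
$$
H_b^*(t)-H(t)\ \ge\ \eta(U_b)-\eta(U_0),\qquad b=1,\dots,B. \tag{4}
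$$
*The $U_b$ are functions of the data and resamples of this component alone.*

The function $\eta$ and the variable $U_0$ depend on the unknown parameters, but they are never computed. What matters is that (4) survives nonnegative linear combination across components.

### 3.2 Series systems and identical redundancy

Call a measurable function $\mathcal G$ *monotone quasi-convex* if it is nondecreasing in each coordinate and every set $\{\mathcal G<c\}$ is convex.

**Theorem 2.** *If $\mathcal G$ is monotone quasi-convex, then for all parameter values and all $t$,*
$$
\mathrm P\big[R_{\mathcal G}(t)>\exp\{-\mathcal G(\mathbf H(t))\}\big]\le\frac{J}{B+1}\le\alpha .
$$
*The bound also holds conditionally on the configurations.*

Redundant units are often of one type and share one test sample. In that case we let $i$ index types, so that all units of type $i$ receive the same resampled curve.

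**Corollary 1.** *The fiducial limit $R_G$ is valid for every series system. More generally, it is valid for every system built from single units by repeated use of two operations: connecting subsystems in series, and forming a $c$-out-of-$d$ block from independent identical copies of one subsystem.*

There is no restriction on the number of components or on how close $R(t)$ is to one. Redundancy between separately tested components behaves differently.

**Theorem 3.** *Suppose that each component is Weibull or log-normal, with its own parameters and its own sample, and that $\alpha(B+1)$ is an integer. Whatever the sample sizes, $R_G$ is valid if and only if the system is a series system.*

### 3.3 A concavity property of coherent systems

For a general structure we seek a monotone quasi-convex majorant of $G$. To preserve efficiency, it must touch $G$ to first order. Let $k$ be the largest size of a minimal cut set.

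**Theorem 4.** *For every coherent system, $G$ is a concave function of $(y_1^k,\dots,y_s^k)$. Hence, for all $\mathbf y,\mathbf h\in(0,\infty)^s$,*
$$
G(\mathbf y)\le G(\mathbf h)+\frac1k\sum_{i=1}^s h_i\,\partial_iG(\mathbf h)\left\{\Big(\frac{y_i}{h_i}\Big)^k-1\right\}. \tag{5}
$$
*No smaller positive exponent gives concavity.*

Up to a constant, the right side of (5) is the hazard of a series system. The exponent depends on the depth of the redundancy and not on the number of components.

### 3.4 The envelope percentile limit for general coherent systems

Choose a *reference curve* $\mathbf h(v)=(h_1(v),\dots,h_s(v))$, $v>0$. Each $h_i$ is a Weibull or log-normal cumulative hazard with specified parameters. These parameters may come from design predictions or from a pilot sample, but they must be independent of the data used in (2). Put
$$
w_i(v)=\frac{h_i(v)\,\partial_iG(\mathbf h(v))}{\sum_l h_l(v)\,\partial_lG(\mathbf h(v))},\qquad Q_v(\mathbf y)=\sum_{i=1}^s w_i(v)\Big\{\frac{y_i}{h_i(v)}\Big\}^k .
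$$
The function $v\mapsto Q_v(\mathbf y)$ is continuous. It exceeds one for $v<\min_i h_i^{-1}(y_i)$, and it is below one for $v>\max_i h_i^{-1}(y_i)$. We may therefore define
$$
v(\mathbf y)=\max\{v:Q_v(\mathbf y)=1\},\qquad \bar G(\mathbf y)=G\{\mathbf h(v(\mathbf y))\}. \tag{6}
$$
By (5), the reference system at age $v(\mathbf y)$ is no more reliable than a system with component hazards $\mathbf y$. The envelope percentile limit is $R_{\rm EP}=R_{\bar G}$.

For a series system, $Q_v(\mathbf y)=\sum_i y_i/\sum_i h_i(v)$. In that case $\bar G=G$, and the reference plays no role.

**Algorithm 1 (envelope percentile limit).**

1. For each component, draw $B$ hazard curves as in Section 2.2. Use the same draws for all mission times.
2. For $b=1,\dots,B$, find the largest root $v_b$ of $Q_v(\mathbf H_b^*(t))=1$.
3. Compute $R_b^*=\psi(e^{-h_1(v_b)},\dots,e^{-h_s(v_b)})$.
4. Return the $J$-th smallest of $R_1^*,\dots,R_B^*$.

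**Theorem 5.** *Consider any coherent system with components as in Section 2.1.*

*(a) For every data set and all resamples, $R_{\rm EP}(t)$ lies in $[0,1]$, is nonincreasing in $t$, and tends to one as $t\to0$.*

*(b) For every reference curve, all sample sizes, all parameter values and all $t$,*
$$
\mathrm P\{R(t)\ge R_{\rm EP}(t)\}\ge1-\alpha .
$$

*(c) Fix the system, its parameters and $t$. Suppose that the samples are complete, that $n_i/n$ tends to a positive finite limit for each $i$, and that $n,B\to\infty$. Suppose also that the reference parameters converge in probability within their parameter space, and that $\mathbf h(t_0)-\mathbf H(t)=o_P(n^{-1/4})$ for some fixed $t_0>0$. Then*
$$
R_{\rm EP}(t)=\hat R(t)-z_\alpha\,\tau/\sqrt n+o_P(n^{-1/2}). \tag{7}
$$
*Here $\hat R(t)$ is the maximum likelihood estimator, $\tau^2/n$ is its asymptotic variance, and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. In particular, the coverage tends to $1-\alpha$.*

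The condition on the reference can always be met without prior knowledge. Set aside $\lceil n^{3/4}\rceil$ units of each component and fit the reference to them. Its error is $O_P(n^{-3/8})$, and removing these units does not change $\tau$. The finite-sample guarantee therefore costs nothing to first order. A fixed but wrong reference still gives a valid limit, although that limit may converge to a value below $R(t)$.

**Remark.** The root search can be replaced by a fixed finite grid of ages, with the weights computed once. Take $v(\mathbf y)$ to be the smallest grid point from which $Q_v(\mathbf y)<1$ holds along the rest of the grid. Set $\bar G(\mathbf y)=\infty$ if there is none. This function is still a monotone quasi-convex majorant of $G$, so discretization affects neither validity nor freedom from bend-back.

## 4 Examples and the Cost of Avoiding Bend-Back

### 4.1 Standard structures

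Suppose that the symmetries of the structure can carry any component to any other, and take $h_1=\dots=h_s$. Then $w_i=1/s$, and (6) has the closed form
$$
\bar G(\mathbf y)=G(\bar y,\dots,\bar y),\qquad \bar y=\Big(s^{-1}\sum_i y_i^k\Big)^{1/k}.
$$
The method thus replaces the resampled hazards by their power mean. It needs $O(sB)$ operations and one evaluation of $\psi$ per mission time. It is valid whether or not the components are equally reliable, and it satisfies (7) without a pilot when they are.

Table 1 lists the structures studied by Gong et al. (2025). The last column compares $R_{\rm EP}$ with the Bonferroni combination of exact component limits, for identically distributed components with equal sample sizes. By the delta method, the ratio of their distances from $\hat R(t)$ tends to $\sqrt s\,z_{\alpha/s}/z_\alpha$.

*Table 1. Exponents and limiting distance ratios at $\alpha=0.1$.*

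| Structure | $s$ | $k$ | Bonferroni / envelope |
|---|---|---|---|
| Series | 3 | 1 | 2.5 |
| Parallel | 3 | 3 | 2.5 |
| $2\times2$ series-parallel | 4 | 2 | 3.1 |
| 5-out-of-8 | 8 | 4 | 4.9 |
| 9-out-of-16 | 16 | 8 | 7.8 |

### 4.2 Uniform accuracy is incompatible with monotonicity

The limit $R_{\rm EP}$ can be conservative in small samples. One might hope instead for a limit that is free of bend-back and has coverage near $1-\alpha$ at all reliability levels. Consider limits of the form
$$
R_L(t)=\Psi\{x_1(t),\dots,x_s(t)\}, \tag{8}
$$
where $\Psi$ is measurable and $x_i(t)$ is computed from moment or maximum likelihood estimators. These are exactly the functions of the estimated component reliabilities at time $t$. They include the delta method with expected information. They also include the bootstrap percentile and DBPT limits with infinitely many resamples.

**Theorem 6.** *Let the components be as in Theorem 3, with any fixed sample sizes, and let $\ell$ be the largest size of a minimal path set. Suppose that a limit of the form (8) is free of bend-back. Let $\alpha_-$ and $\alpha_+$ be the infimum and supremum of $\mathrm P\{R_L(t)>R(t)\}$ over the parameters. Then*
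$$
\alpha_-\le\alpha_+^{\,\ell}.
$$
*The function $\Psi$ may also depend on the configurations, provided that the probabilities are conditional on them.*

Only parallel systems have $\ell=1$. For any other structure, a limit of the form (8) that is free of bend-back has coverage outside $[0.83,0.97]$ somewhere, because $0.17^2<0.03$. This holds however large the samples are. If the limit is valid, the supremum of its coverage is at least $1-\alpha^\ell$.

There is no conflict with pointwise results such as (7) or the $O(n^{-1})$ error of DBPT, since the proof lets the reliability tend to one at fixed sample size. The theorem does not cover randomized limits, or limits that use the fitted shapes other than through the $x_i(t)$.

## 5 Conclusions

One layer of pivotal resampling gives a lower confidence limit with guaranteed coverage and no bend-back for every coherent system of Weibull, log-normal and exponential components. For series systems and identical redundancy, the familiar fiducial limit already has these properties. For other structures it must be modified, and the concavity theorem supplies a modification that retains first-order efficiency.

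The results have limitations. The guarantee is one-sided, and we do not claim the pointwise second-order accuracy of DBPT. We have not measured the small-sample overcoverage by simulation. For general structures, precision depends on the reference curve.

Two questions remain for future work. The first is whether Theorem 1 extends to censored log-normal data, log-logistic data and time-censored tests. The second is whether an equally simple valid and efficient limit exists for all structures without a reference curve.

## References

Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *J. Amer. Statist. Assoc.* 52, 482–493.

Du, S., Li, Z., Yu, D., Li, D. and Hu, Q. (2020). Exact confidence limit for complex system reliability based on component test data. *Qual. Technol. Quant. Manag.* 17, 75–88.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* 28, 181–187.

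Esary, J. D. and Proschan, F. (1963). Relationship between system failure rate and component failure rates. *Technometrics* 5, 183–189.

Gnedenko, B., Pavlov, I. and Ushakov, I. (1999). *Statistical Reliability Engineering*. Wiley.

Gong, J., He, X. and Li, Z. (2025). Transform-resampled double bootstrap percentile with applications in system reliability assessment. arXiv:2506.04573.

Hannig, J., Iyer, H. and Patterson, P. (2006). Fiducial generalized confidence intervals. *J. Amer. Statist. Assoc.* 101, 254–269.

Hong, Y. and Meeker, W. Q. (2014). Confidence interval procedures for system reliability and applications to competing risks models. *Lifetime Data Anal.* 20, 161–184.

Hong, Y., Meeker, W. Q. and Escobar, L. A. (2008). Avoiding problems with normal approximation confidence intervals for probabilities. *Technometrics* 50, 64–68.

Lawless, J. F. (1978). Confidence interval estimation for the Weibull and extreme value distributions. *Technometrics* 20, 355–364.

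Lehmann, E. L. (1952). Testing multiparameter hypotheses. *Ann. Math. Statist.* 23, 541–552.

Lentner, M. M. and Buehler, R. J. (1963). Some inferences about gamma parameters with an application to a reliability problem. *J. Amer. Statist. Assoc.* 58, 670–677.

Li, Z. (2026). Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711.

Li, Z., Yu, D., Liu, J. and Hu, Q. (2020). Higher-order normal approximation approach for highly reliable system assessment. *IISE Trans.* 52, 555–567.

Lieberman, G. J. and Ross, S. M. (1971). Confidence intervals for independent exponential series systems. *J. Amer. Statist. Assoc.* 66, 837–840.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Pavlov, I. V. (1980). Confidence bounds for convex functions of many unknown parameters. *Teor. Veroyatnost. i Primenen.* 25, 394–399.

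Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16, 191–200.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Weerahandi, S. (1993). Generalized confidence intervals. *J. Amer. Statist. Assoc.* 88, 899–905.

Winterbottom, A. (1980). Asymptotic expansions to improve large sample confidence intervals for system reliability. *Biometrika* 67, 351–357.

## Appendix: Proofs

We repeatedly use the fact that a family of densities with monotone likelihood ratio is stochastically ordered.

### Proof of Theorem 1

Put $\Pi(\xi,x)=\mathrm P(A^*+M^*x\le\xi)$. Then
$$
\partial_\xi\Pi=\int_0^\infty p(\xi-Mx,M)\,dM>0,\qquad \partial_x\Pi=-\int_0^\infty M\,p(\xi-Mx,M)\,dM<0 .
$$
In both models $F'(z)\le Ce^{-|z|}$, so $p(A,M)\le C'M^{m-2}e^{-M(a_m-a_1)}$. Both derivatives are therefore continuous, by dominated convergence.

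By the implicit function theorem, the $u$-quantile $\zeta(u,x)$ of $A^*+M^*x$ is continuously differentiable, with $\partial_u\zeta>0$ and
$$
\partial_x\zeta=e_x(\zeta),\qquad e_x(\xi):=\mathrm E(M^*\mid A^*+M^*x=\xi).
$$
Since $q=\Lambda(\zeta)$, we have $\partial_xq=\Lambda'(\zeta)e_x(\zeta)$. It is thus enough to prove that, for every fixed $x$,
$$
\xi\mapsto\Lambda'(\xi)\,e_x(\xi)\quad\text{is nondecreasing.} \tag{9}
$$
Write $d_j=a_j-x$ for $j\le n$, and $D=\sum_{j\le m}d_j$.

**Weibull components.** Put $H=e^\xi=\Lambda'(\xi)$ and $S(M)=\sum_{j\le n}e^{Md_j}$. By (1), the conditional density of $M^*$ is proportional to $M^{m-2}\exp\{MD-HS(M)\}$.

Suppose first that $D\le0$. The variable $V=HM^*$ has log density
$$
(m-2)\log V+VD/H-HS(V/H)
$$
up to a function of $H$. The mixed derivative in $V$ and $H$ is $\{-D+VS''(V/H)\}/H^2\ge0$. Hence $\mathrm EV=He_x(\xi)$ is nondecreasing in $H$, which is (9).

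Now suppose that $D>0$. The censored units have $d_j=d_m=\max_l d_l$, so $S'(0)/S(0)=n^{-1}\sum_{j\le n}d_j\ge D/m$. Since $\log S$ is convex,
$$
\frac{S''(M)}{S'(M)}\ge\frac{S'(M)}{S(M)}\ge\frac Dm>0,\qquad M\ge0. \tag{10}
$$
Let $W(M)=\int_0^M u^{m-2}e^{uD}\,du$. Integration by parts gives $\int_0^\infty W'e^{-HS}\,dM=H\int_0^\infty WS'e^{-HS}\,dM$. The boundary terms vanish because $W(0)=0$ and $S$ grows exponentially. Therefore
$$
\frac1{He_x(\xi)}=\frac{\int_0^\infty g(M)\,M^{m-1}e^{MD-HS(M)}\,dM}{\int_0^\infty M^{m-1}e^{MD-HS(M)}\,dM},\qquad g(M)=S'(M)\int_0^1\omega^{m-2}e^{-(1-\omega)MD}\,d\omega . \tag{11}
$$

We have $(\log g)'=S''/S'-D\,\mathrm E(1-\omega)$, where $\omega$ has density proportional to $\omega^{m-2}e^{\omega MD}$ on $(0,1)$. This law stochastically dominates Beta$(m-1,1)$, so $\mathrm E(1-\omega)\le1/m$. By (10), $g$ is nondecreasing.

Because $S$ is increasing, the distribution that averages $g$ in (11) decreases stochastically as $H$ grows. The left side of (11) is therefore nonincreasing in $H$, which proves (9).

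**Log-normal components.** Here $m=n$, and the conditional density of $M^*$ is proportional to
$$
M^{n-2}\exp\Big(-\xi DM-\tfrac12M^2\sum_jd_j^2\Big).
$$
If $D\le0$, then $e_x(\xi)$ is nondecreasing in $\xi$. The normal hazard rate $\Lambda'$ is increasing, so (9) follows.

If $D>0$, put $V=DM^*$ and $c=D^2/\sum_jd_j^2$. By the Cauchy–Schwarz inequality, $c\le n$. The density of $V$ is proportional to $V^{n-2}e^{-\xi V-V^2/(2c)}$, and
$$
1/\Lambda'(\xi)=\int_0^\infty e^{-\xi V-V^2/2}\,dV .
$$
A product of Laplace transforms is the transform of the convolution, so
$$
\frac1{D\,\Lambda'(\xi)\,e_x(\xi)}=\frac{\int_0^\infty g(V)\,V^{n-1}e^{-\xi V-V^2/(2c)}\,dV}{\int_0^\infty V^{n-1}e^{-\xi V-V^2/(2c)}\,dV}, \tag{12}
$$
where now
$$
g(V)=\int_0^1\omega^{n-2}\exp\left[\frac{V^2}2\left\{\frac{1-\omega^2}c-(1-\omega)^2\right\}\right]d\omega .
$$
As a function of $V^2$, $g$ is convex. Its derivative at zero is
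$$
\frac12\int_0^1\omega^{n-2}\left\{\frac{1-\omega^2}c-(1-\omega)^2\right\}d\omega=\frac1{n^2-1}\Big(\frac1c-\frac1n\Big)\ge0 .
$$
Hence $g$ is nondecreasing. The averaging distribution in (12) decreases stochastically as $\xi$ grows, and (9) follows. ∎

### Proof of Lemma 1

Consider first a Weibull or log-normal component, with true values $\xi$ and $H=\Lambda(\xi)$. The observed $X=x(t)$ equals $(\xi-A)/M$. Its conditional survival function is therefore $x\mapsto\Pi(\xi,x)$, which decreases continuously and strictly from one to zero. Let $\chi$ be the inverse of this function. Then $U_0=\Pi(\xi,X)$ is uniform, $X=\chi(U_0)$, and
$$
q(u,\chi(u))=H\qquad\text{for all }u\in(0,1).
$$
For $b\ge1$, put $U_b=\Pi(A_b^*+M_b^*X,X)$. Given the data, these variables are independent and uniform, and $H_b^*(t)=q(U_b,X)$.

We now use the standard integration argument for functions with increasing differences (see Rochet, 1987). Write $q_1$ for the derivative of $q$ in its first argument. It is positive and continuous, and by Theorem 1 it is nondecreasing in the second argument. Define
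$$
\eta(u)=\int_{1/2}^u q_1(\omega,\chi(\omega))\,d\omega .
$$
For any $u,u_0\in(0,1)$,
$$
q(u,\chi(u_0))-H-\{\eta(u)-\eta(u_0)\}=\int_{u_0}^u\{q_1(\omega,\chi(u_0))-q_1(\omega,\chi(\omega))\}\,d\omega .
$$
Since $\chi$ is decreasing, the integrand is nonnegative for $\omega>u_0$ and nonpositive for $\omega<u_0$. The oriented integral is nonnegative in both cases, which gives (4).

For an exponential component, $\Gamma_0=H(t)\sum_jt_j/t$ has the Gamma$(m,1)$ law. If $\Gamma_b$ is the $b$-th gamma draw, then
$$
H_b^*(t)-H(t)=H(t)(\Gamma_b/\Gamma_0-1)\ge H(t)(\log\Gamma_b-\log\Gamma_0).
$$
Write $\Gamma_b=\gamma(U_b)$, where $\gamma$ is the gamma quantile function, and take $\eta=H(t)\log\gamma$. ∎

### Proof of Theorem 2

Condition on the configurations and suppress $t$. Let $\mathcal C=\{\mathbf y:\mathcal G(\mathbf y)<\mathcal G(\mathbf H)\}$. The event in the theorem occurs exactly when fewer than $J$ of the $\mathbf H_b^*$ lie outside $\mathcal C$. If $\mathcal C$ is empty, this is impossible because $J\le B$.

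Otherwise, the set $\mathcal C-[0,\infty)^s$ is nonempty and convex. By monotonicity of $\mathcal G$, it does not contain $\mathbf H$. There is therefore a nonrandom vector $\boldsymbol\lambda\ne0$ with $\boldsymbol\lambda\cdot(\mathbf y-\mathbf H)\le0$ throughout this set. The set is unbounded in every negative coordinate direction, so all $\lambda_i\ge0$.

Apply Lemma 1 to each component, and put
$$
Z_b=\sum_i\lambda_i\,\eta_i(U_{ib}),\qquad b=0,\dots,B .
$$
These variables are independent and have a common continuous distribution. By (4),
$$
\boldsymbol\lambda\cdot(\mathbf H_b^*-\mathbf H)\ge Z_b-Z_0 .
$$
Thus $Z_b>Z_0$ implies $\mathbf H_b^*\notin\mathcal C$. The event in the theorem therefore forces $Z_0$ to be among the $J$ largest of $Z_0,\dots,Z_B$. As in a Monte Carlo test (Dwass, 1957), this has probability $J/(B+1)$. ∎

### Proof of Corollary 1

We show by induction that $G$ is nondecreasing and convex. This is clear for a single unit, and a series connection adds cumulative hazards.

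A $c$-out-of-$d$ block of copies of a subsystem with hazard $G_0$ has hazard $g\circ G_0$, where $g$ is the cumulative hazard of an order statistic of $d$ standard exponential variables. That order statistic is a sum of independent exponential variables. Its density is therefore log-concave, and $g$ is increasing and convex (Esary and Proschan, 1963). Hence $g\circ G_0$ is nondecreasing and convex. Theorem 2 now applies with $\mathcal G=G$. ∎

### Proof of Theorem 3

Series systems are covered by Corollary 1. Any other coherent system has a minimal cut set $K$ with $|K|\ge2$.

The joint law of the pivots and their resampled copies does not depend on the parameters. We hold these variables fixed and vary the $\xi_i$. The resampled standardized times are
$$
\xi_{ib}^*=A_{ib}^*+M_{ib}^*(\xi_i-A_i)/M_i .
$$

First let $\xi_i\to-\infty$ for all $i\notin K$. The true and resampled system failure probabilities tend to $\prod_{i\in K}F_i(\xi_i)$ and $\prod_{i\in K}F_i(\xi_{ib}^*)$.

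Next set $F_i(\xi_i)=e^{-L}$ for $i\in K$, and let $L\to\infty$. As $z\to-\infty$, $-\log F_i(z)$ is asymptotic to a constant times $|z|^{p_i}$, where $p_i=1$ for Weibull and $p_i=2$ for log-normal components. Hence
$$
-\frac1L\sum_{i\in K}\log F_i(\xi_{ib}^*)\ \longrightarrow\ Y_b:=\sum_{i\in K}(M_{ib}^*/M_i)^{p_i}.
$$
If $Y_b>|K|$, the $b$-th resampled reliability exceeds $R(t)$ in this iterated limit. By Fatou's lemma, applied to each limit in turn, the supremum of the noncoverage probability is at least $\mathrm P(E)$, where
$$
E=\{\text{fewer than $J$ indices $b$ have }Y_b\le|K|\}.
$$

Put $Z_0=\sum_{i\in K}p_i\log M_i$ and $Z_b=\sum_{i\in K}p_i\log M_{ib}^*$. Given the configurations, these are independent with a common continuous law. By the inequality of arithmetic and geometric means, $Y_b\le|K|$ implies $Z_b\le Z_0$. So $E$ contains the event $E_0$ that fewer than $J$ indices $b\ge1$ have $Z_b\le Z_0$, and $\mathrm P(E_0)=J/(B+1)=\alpha$.

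The event $E$ also contains the event that $Z_b<Z_0$ and $Y_b>|K|$ for every $b\ge1$, which is disjoint from $E_0$. Since $|K|\ge2$, this is a nonempty open set of values of the $M_i$ and $M_{ib}^*$. Their joint density is positive, so $\mathrm P(E)>\alpha$. ∎

### Proof of Theorem 4

Let $N_1,\dots,N_s$ be independent Poisson variables with means $y_1,\dots,y_s$, and declare component $i$ failed when $N_i\ge1$. Let $\varphi(N)$ indicate that the system works. Then $\varphi$ is nonincreasing and $e^{-G(\mathbf y)}=\mathrm E\varphi(N)$. Write $\mathbf e_i$ for the $i$-th unit vector. For bounded $f$ we use the Poisson identities
$$
\partial_j\mathrm Ef(N)=\mathrm E\{f(N+\mathbf e_j)-f(N)\},\qquad y_j\,\mathrm Ef(N)=\mathrm E\{N_jf(N-\mathbf e_j)\}. \tag{13}
$$

Define the indicators
$$
b_i=\varphi(N)\{1-\varphi(N+\mathbf e_i)\},\qquad c_{ij}=\varphi(N+\mathbf e_i)\,\varphi(N+\mathbf e_j)\{1-\varphi(N+\mathbf e_i+\mathbf e_j)\}.
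$$
Thus $b_i=1$ when the system works and the failure of $i$ would stop it. Similarly, $c_{ij}=1$ when the failures of $i$ and $j$ would stop it together but not separately. By monotonicity of $\varphi$, for all $i$ and $j$, including $i=j$,
$$
\varphi(N+\mathbf e_i+\mathbf e_j)-\varphi(N+\mathbf e_i)-\varphi(N+\mathbf e_j)+\varphi(N)=b_ib_j-c_{ij}.
$$
Let $\bar{\mathrm E}$ and $\overline{\mathrm{Cov}}$ denote expectation and covariance given $\varphi(N)=1$. The first identity in (13) yields
$$
\partial_iG=\bar{\mathrm E}b_i,\qquad \partial_i\partial_jG=\bar{\mathrm E}c_{ij}-\overline{\mathrm{Cov}}(b_i,b_j). \tag{14}
$$
The second identity yields
$$
y_j\,\mathrm Ec_{ij}=\mathrm E\{b_i\,N_j\,\varphi(N+\mathbf e_i-\mathbf e_j)\}. \tag{15}
$$

Fix $N$ with $b_i=1$. Then $N_i=0$, and the failed components of $N+\mathbf e_i$ contain a minimal cut set $K$, which must include $i$. If $N_j\varphi(N+\mathbf e_i-\mathbf e_j)\ne0$, then removing one count from $j$ repairs the system. This requires $N_j=1$ and $j\in K\setminus\{i\}$, so it happens for at most $k-1$ indices $j$. Summing (15) over $j$ and dividing by $\mathrm E\varphi(N)$ gives
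$$
\sum_jy_j\,\bar{\mathrm E}c_{ij}\le(k-1)\,\partial_iG . \tag{16}
$$

For $\mathbf u\in\mathbb R^s$ we have $2u_iu_j\le u_i^2y_j/y_i+u_j^2y_i/y_j$. The matrix $(\bar{\mathrm E}c_{ij})$ is symmetric with nonnegative entries, and a covariance matrix is positive semidefinite. Hence (14) and (16) give
$$
\sum_{i,j}u_iu_j\,\partial_i\partial_jG\ \le\ \sum_i\frac{u_i^2}{y_i}\sum_jy_j\bar{\mathrm E}c_{ij}\ \le\ (k-1)\sum_i\frac{u_i^2\,\partial_iG}{y_i}.
$$
Write $G(\mathbf y)=\tilde G(y_1^k,\dots,y_s^k)$ and $\Delta=\mathrm{diag}(ky_i^{k-1})$. The chain rule gives
$$
\nabla^2G=\Delta\,(\nabla^2\tilde G)\,\Delta+(k-1)\,\mathrm{diag}(\partial_iG/y_i).
$$
So $\nabla^2\tilde G$ is negative semidefinite and $\tilde G$ is concave. Inequality (5) is its tangent-plane bound.

Finally, suppose that $G$ is concave in the $p$-th powers. The function $G$ extends continuously to $[0,\infty)^s$ with $G(0)=0$, so $G(\varepsilon\mathbf y)\ge\varepsilon^pG(\mathbf y)$ for $0<\varepsilon<1$. If $\mathbf y$ is the indicator vector of a minimal cut set of size $k$, then $G(\mathbf y)>0$ and $G(\varepsilon\mathbf y)\sim\varepsilon^k$ as $\varepsilon\to0$. Thus $p\ge k$. ∎

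### Proof of Theorem 5

Condition on the reference curve. For every $v_0>0$,
$$
\{\mathbf y:v(\mathbf y)<v_0\}=\bigcap_{v\ge v_0}\{\mathbf y:Q_v(\mathbf y)<1\}.
$$
Each $Q_v$ is convex and increasing in $\mathbf y$. Hence $v(\cdot)$ is nondecreasing and has convex strict sublevel sets. It is upper semicontinuous by continuity of $Q$, and so it is measurable. Since $v\mapsto G(\mathbf h(v))$ is continuous and strictly increasing, $\bar G$ is monotone quasi-convex.

At $\mathbf h=\mathbf h(v(\mathbf y))$ the sum in (5) vanishes, because $Q_{v(\mathbf y)}(\mathbf y)=1$. Therefore $G\le\bar G$.

**(a)** Each $\mathbf H_b^*(t)$ increases coordinatewise in $t$. So each $\exp\{-\bar G(\mathbf H_b^*(t))\}$ is nonincreasing with values in $[0,1]$, and the same holds for their $J$-th smallest value. As $t\to0$, we have $\mathbf H_b^*(t)\to0$. Since $v(\mathbf y)\le\max_ih_i^{-1}(y_i)$, it follows that $\bar G(\mathbf H_b^*(t))\to0$.

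**(b)** The reference is independent of the data, so Theorem 2 applies to $\bar G$. With probability at least $1-\alpha$,
$$
R_{\rm EP}(t)\le\exp\{-\bar G(\mathbf H(t))\}\le\exp\{-G(\mathbf H(t))\}=R(t).
$$

**(c)** We first show that
$$
0\le\bar G(\mathbf y)-G(\mathbf y)\le C\,\|\mathbf y-\mathbf h(t_0)\|^2 \tag{17}
$$
for $\mathbf y$ near $\mathbf h(t_0)$, uniformly over reference parameters in a compact set.

Put $\varepsilon=\|\mathbf y-\mathbf h(t_0)\|$. Near $t_0$, each $h_i'$ is bounded above and away from zero. The root $v=v(\mathbf y)$ lies between the smallest and largest of the $h_i^{-1}(y_i)$. Hence $v-t_0=O(\varepsilon)$ and $\mathbf y-\mathbf h(v)=O(\varepsilon)$. Expanding the equation $Q_v(\mathbf y)=1$ gives
$$
\nabla G(\mathbf h(v))\cdot\{\mathbf y-\mathbf h(v)\}=O(\varepsilon^2).
$$
Taylor's formula for $G$ at $\mathbf h(v)$ then gives (17).

By a change of variables in (1), the parameters $(\hat\mu-\hat\sigma A^*/M^*,\ \hat\sigma/M^*)$ of the curve (2) follow the posterior law for the prior $d\mu\,d\sigma/\sigma$. For an exponential component, the corresponding prior is $d\mu$. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Section 10.2). It states that the posterior law of $\sqrt{n_i}(\theta_i-\hat\theta_i)$, where $\hat\theta_i$ is the maximum likelihood estimator, converges in total variation, in probability, to the centered normal law with the inverse information as covariance.

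Its hypotheses hold here. The models are differentiable in quadratic mean with nonsingular information. Parameters outside a neighborhood of the truth are uniformly separated from it in Kolmogorov distance, which supplies the required tests. The posterior after two observations is proper, with a positive continuous density, and can serve as the prior.

By the delta method, the conditional law of $\sqrt n\,[\exp\{-G(\mathbf H^*(t))\}-\hat R(t)]$ converges in probability to $N(0,\tau^2)$, where $\tau>0$. Moreover,
$$
\mathbf H^*(t)-\mathbf h(t_0)=O_P(n^{-1/2})+o_P(n^{-1/4})=o_P(n^{-1/4}).
$$
By (17), replacing $G$ with $\bar G$ changes the resampled reliability by $o_P(n^{-1/2})$. The conditional limit law is therefore unchanged.

As $B\to\infty$, the empirical distribution function of the resamples approaches their conditional distribution function uniformly, by the Dvoretzky–Kiefer–Wolfowitz inequality. Since $J/B\to\alpha$, we obtain $\sqrt n\{R_{\rm EP}(t)-\hat R(t)\}\to-z_\alpha\tau$ in probability, which is (7). The coverage statement follows from the asymptotic normality of $\hat R(t)$. ∎

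### Proof of Theorem 6

We first show that freedom from bend-back makes $\Psi$ monotone. We then enclose a monotone rejection region in the product of its projections, an idea due to Lehmann (1952).

Suppose that $x_i<x_i'$ for every $i$. There are data, with any prescribed configurations, for which $\hat\sigma_i=1/(x_i'-x_i)$ and $\hat\mu_i=-x_i\hat\sigma_i$. For these data, $x_i(1)=x_i$ and $x_i(e)=x_i'$. Hence $\Psi(\mathbf x)\ge\Psi(\mathbf x')$.

Fix a small $\varepsilon>0$. Let $\mathcal A$ be the set of points lying strictly below, in every coordinate, some point of $\{\Psi>1-\ell\varepsilon\}$. Then $\mathcal A$ is an open lower set contained in $\{\Psi>1-\ell\varepsilon\}$. The difference of these two sets meets each line parallel to $(1,\dots,1)$ in at most one point, so it is Lebesgue null. The observed coordinates $X_i=(\xi_i-A_i)/M_i$ are independent and have densities. The two sets therefore have the same probability under every parameter value.

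Let $P$ be a minimal path set of size $\ell$. Let $\mathcal A_P$ consist of those $\mathbf x_P\in\mathbb R^P$ that give a point of $\mathcal A$ for all values of the remaining coordinates. It is a lower set, so its projection $I_i$ on coordinate $i\in P$ is a lower half-line, the empty set, or $\mathbb R$. If $\xi_i\to+\infty$ for all $i\notin P$, then by dominated convergence and minimality of $P$,
$$
\mathrm P(\mathbf X\in\mathcal A)\to\mathrm P(\mathbf X_P\in\mathcal A_P),\qquad R(t)\to\prod_{i\in P}r_i(t). \tag{18}
$$
Let $\pi_i(\delta)$ denote $\mathrm P(X_i\in I_i)$ when $r_i(t)=1-\delta$.

First take $r_i(t)=1-\varepsilon$ for all $i\in P$. Then $R(t)\ge(1-\varepsilon)^\ell\ge1-\ell\varepsilon$, so the noncoverage probability is at most $\mathrm P(\mathbf X\in\mathcal A)$. By (18) and independence,
$$
\alpha_-\le\mathrm P(\mathbf X_P\in\mathcal A_P)\le\prod_{i\in P}\pi_i(\varepsilon). \tag{19}
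$$

Next fix $i\in P$, take $r_i(t)=1-(\ell+1)\varepsilon$, and leave the other parameters in $P$ arbitrary. In the limit (18), $R(t)$ eventually falls below $1-\ell\varepsilon$, and then $\mathbf X\in\mathcal A$ implies noncoverage. So $\mathrm P(\mathbf X_P\in\mathcal A_P)\le\alpha_+$. Now let $\xi_l\to-\infty$ for the other $l\in P$. The indicator of $\{\mathbf X_P\in\mathcal A_P\}$ tends to that of $\{X_i\in I_i\}$, and hence
$$
\pi_i\{(\ell+1)\varepsilon\}\le\alpha_+ . \tag{20}
$$

Finally, let $\varepsilon\to0$. In both models, $F_i^{-1}(\varepsilon)\to-\infty$ and $F_i^{-1}\{(\ell+1)\varepsilon\}/F_i^{-1}(\varepsilon)\to1$. Under either value of $r_i(t)$, therefore, $X_i/|F_i^{-1}(\varepsilon)|$ converges in law to $-1/M_i$. This limit law is continuous, so the distribution functions converge uniformly. It follows that
$$
\pi_i(\varepsilon)-\pi_i\{(\ell+1)\varepsilon\}\to0,
$$
even though $I_i$ depends on $\varepsilon$. Combining this with (19) and (20) gives $\alpha_-\le\alpha_+^\ell$. ∎
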